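# Nonparametric three-stage least squares: exact local minimax bounds and their simultaneous attainment with an unknown elliptic operator

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a nonparametric instrumental regression that belongs to a system of conditional moment equations with correlated errors, and determine what weighting across equations can do for its mean integrated square error (MISE). The data are bounded. The regressor and the instrument are periodic and have the same dimension $d$, and the structural function has Sobolev smoothness $s>d/2$. The operator is unknown and mildly ill-posed: up to a relatively compact term, it is a fractional integration multiplied by a positive function. Around each smooth law we find the exact minimax constant for every finite nondegenerate system whose other equations are described by Sobolev bounds on their reduced forms. These systems are exactly identified, so classical theory gives no reason to estimate them jointly. Nevertheless the MISE can fall, and we give a necessary and sufficient condition for it to do so. We then construct one three-stage least squares estimator that attains the bounds of all these systems at once. It is not told the operator, the error variance, the smoothness, or which other equations hold. In this setting, full-information efficiency costs no robustness at first order.

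**MSC2020 subject classifications:** Primary 62G08, 62C20; secondary 45Q05, 62P20.

**Keywords and phrases:** Nonparametric IV regression, three-stage least squares, optimal weighting, Pinsker constant, sharp adaptation.

## 1. Introduction

This paper is about estimating one equation of a system

$$
Y_g=\varphi_g(Z_g)+V_g,\qquad \mathbb E(V_g\mid X)=0,\qquad g=1,\dots,G, \tag{1}
$$

from $n$ independent observations. The regressors may be endogenous, the errors are correlated across equations, and the law of the regressors given the instrument $X$ is unknown. Systems of Engel curves have this form (Blundell, Chen, and Kristensen, 2007). Our target is the first equation, written $Y=\varphi(Z)+V$, and our criterion is the MISE.

Florens and Sokullu (2024) derive the MISE-optimal weighting of a single ill-posed equation whose operator $K$ and noise variance $\Sigma$ are known. They find that it depends on the smoothness of $\varphi$ as well as on $\Sigma$. They leave open the case of estimated $K$ and $\Sigma$, and the construction of a nonparametric three-stage least squares (3SLS) estimator. We take up both questions.

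Parametric 3SLS has two well-known limitations. First, it reduces to two-stage least squares (2SLS) when every equation is exactly identified (Zellner and Theil, 1962). Chen and Santos (2018) show that the same holds for regular functionals of nonparametric models: under local just identification, all regular asymptotically linear estimators are equivalent. Second, when 3SLS does gain, an error in another equation contaminates the equation of interest (Hausman, 1978). For a scalar parameter, efficiency under the restriction and robustness to its failure must be traded against each other (Bickel, 1984).

We show that neither limitation applies to the MISE. Our results concern bounded data, a periodic regressor and instrument of equal dimension $d$, smoothness $s>d/2$, and an unknown elliptic operator that smooths by $a$ derivatives (Assumption 1). They are local minimax results around a smooth law, and they allow heteroskedasticity.

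1. **The efficiency bound.** We find the exact minimax constant for every finite system with nonsingular error variance whose other equations are described by Sobolev bounds on their reduced forms (Theorems 1 and 2).

2. **The gain from the system.** An equation whose reduced form has smoothness above $s+a$ is as useful as if that reduced form were known. One with smoothness below $s+a$ is useless. At equality there is an explicit threshold (Proposition 2). Without ties, if the errors of the smoother equations explain a constant fraction $R^2$ of the conditional variance of $V$, the effective sample size is $n/(1-R^2)$.

3. **One estimator for all systems.** A single estimator attains all these constants simultaneously (Theorem 2). It is efficient when further equations hold, even ones that the analyst has not written down. It is also efficient in the model that contains only the first equation.

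The third result matters even when only $(Y,Z,X)$ is observed. Under smoothness and nondegeneracy conditions, the estimator attains the bound of the model with a known first stage, in which $\operatorname{Var}(Y\mid Z,X)$ replaces $\operatorname{Var}(V\mid X)$. In a smooth conditional likelihood model it achieves the constant given by the Cramér–Rao variance, without knowing the likelihood.

The mechanism is visible at one Fourier frequency $j$. Two equations supply the sample moments

$$
\hat r_{1j}=r_{1j}+U_{1j},\qquad \hat r_{2j}=r_{2j}+U_{2j}.
$$

For fixed $j$, the coefficient $r_{2j}$ is a free parameter and the second moment is of no help. The MISE, however, is determined by frequencies that grow with $n$. If the second reduced form is smoother than the first, $r_{2j}$ is negligible at those frequencies, so $\hat r_{2j}$ reveals part of $U_{1j}$. Moreover, there are many such frequencies. A regression across them can find the useful combinations of moments at negligible cost. That regression is our third stage.

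This paper is related to three literatures. In nonparametric IV, minimax rates are due to Hall and Horowitz (2005) and Chen and Reiss (2011), with a recent extension to weak instruments by Han, Lane, and Sokullu (2026). Data-driven regularization is studied by Chen, Christensen, and Kankanala (2025) and Tan and Syrgkanis (2026). Rates cannot detect the gains considered here. Gagliardini and Scaillet (2012) compute the asymptotic MISE of a particular estimator. The efficiency bounds of Chamberlain (1987) and Ai and Chen (2003) concern finite-dimensional parameters.

Exact minimax constants originate with Pinsker (1980). Golubev (1991) and Efromovich (1996) obtain local versions involving the Fisher information of a given model. Cavalier and Tsybakov (2002) prove sharp adaptation for one equation with a known singular value decomposition. The closest multivariate result that we know is Matsuda (2022), who proves sharp adaptation by blockwise matrix shrinkage in a directly observed Gaussian sequence model. In kernel regression, Wang (2003) and Welsh and Yee (2006) study correlated responses, and Linton and Xiao (2007) adapt to an unknown error density. To our knowledge, neither the system bound nor its attainment without knowledge of the system has appeared before.

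Several of our tools are borrowed. The van Trees route to Pinsker bounds follows Belitser and Levit (1995). Aggregation on a small held-out sample follows Nemirovski (2000) and Rigollet and Tsybakov (2007), and the penalty argument follows Birgé and Massart (2001). Our rule for the largest sieve dimension resembles that of Chen et al. (2025).

*Section 2* describes the model. *Section 3* gives the bound, the gain and the feasible estimator. *Section 4* draws consequences for a single equation, and *Section 5* concludes. Appendix A contains the proofs.

## 2. The set-up

An observation is $O=(Y,Z,X,W)$, where $Y\in[-1,1]$ and $Z,X\in\mathbb T^d=(\mathbb R/\mathbb Z)^d$. The vector $W\in[-1,1]^q$, $q\ge0$, collects the other variables of the system. Smooth means infinitely differentiable, up to the boundary where there is one.

For $j\in\mathbb Z^d$ let $e_j(x)=\exp(2\pi i j'x)$ and $\langle j\rangle=\max(1,|j|)$. Define $\Lambda^te_j=\langle j\rangle^te_j$. We write $\|\cdot\|$ for the Lebesgue $L^2$ norm and $\|f\|_t=\|\Lambda^tf\|$ for the norm of the Sobolev space $H^t$. Let $\Pi_m$ be the projection on $\mathcal E_m$, the trigonometric polynomials with frequencies $|j|<m$. Functions are real except in Fourier calculations.

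If $X$ has density $f_X$ under $P$, the *reduced form* of a variable $\xi=\xi(O)$ is

$$
r_P[\xi](x)=f_X(x)\,\mathbb E_P(\xi\mid X=x).
$$

With $K_Pf=r_P[f(Z)]$, the equation of interest is $K_P\varphi_P=r_P[Y]$. The subscript $0$ refers to a law $P_0$ around which we localize. The feasible estimator will not know $P_0$.

**Assumption 1.** *Under $P_0$, $Z$ and $X$ have bounded densities, and the following hold for some $a\ge0$.*

*(i) For every smooth $\xi$ and every $t\ge-a$, the operator $K_0^\xi:f\mapsto r_0[\xi f(Z)]$ is bounded from $H^t$ to $H^{t+a}$.*

*(ii) $K_0=(b+Q)\Lambda^{-a}$, where $b$ is multiplication by a smooth positive function, $Q$ is compact on $H^t$ for every $t\ge0$, and $b+Q$ is injective on $L^2$.*

Part (ii) is what we mean by elliptic, and its injectivity requirement is a completeness condition. The singular functions of $K_0$ are not assumed known, and $K_0$ need not commute with the noise variance. By the Fredholm alternative, $K_0:H^t\to H^{t+a}$ is an isomorphism for all $t\ge-a$. By part (i), $r_0[\xi]$ is smooth whenever $\xi$ is. Hence $\varphi_0=K_0^{-1}r_0[Y]$ is smooth.

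For an example, let $(Z,X)$ have density $k(x-z)c(z,x)$, with $c$ smooth and positive. Let $k$ be the periodized Matérn kernel with Fourier coefficients $(1+|j|^2)^{-a/2}$, which is a wrapped Laplace density when $d=1$ and $a=2$. Let $(Y,W)$ have a smooth conditional density given $(Z,X)$. Expanding the smooth factors in double Fourier series gives (i) and the decomposition in (ii), with $b(x)=c(x,x)$. Injectivity holds, for instance, when $c$ is close to one in a sufficiently strong norm. Ordinary regression is the case $Z=X$, $a=0$.

From now on $V=Y-\varphi_0(Z)$ and $\xi_1=V/b(X)$.

**Assumption 2.** *The residuals $\xi_2,\dots,\xi_G$ are smooth functions of $O$ with $r_0[\xi_g]=0$. With $\xi=(\xi_1,\dots,\xi_G)'$, the matrix $\Sigma(x)=r_0[\xi\xi'](x)$ is positive definite for every $x$.*

Fix $s>d/2$ and put $\beta=\beta_1=s+a$. Fix also $\beta_2,\dots,\beta_G\ge0$ and $\rho_1,\dots,\rho_G>0$. We call the list $(\xi_g,\beta_g,\rho_g)_{g\le G}$ a *system*. Its local model $\mathcal P(\varepsilon)$ consists of the laws $P$ such that

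$$
\Big|\frac{dP}{dP_0}-1\Big|\le\varepsilon,\qquad \|(K_P-K_0)f\|\le\varepsilon\|f\|_{-a}\quad\text{for all } f\in L^2, \tag{2}
$$

the equation $K_P\varphi_P=r_P[Y]$ has a solution, and

$$
\|\varphi_P-\varphi_0\|_s\le\rho_1,\qquad \|r_P[\xi_g]\|_{\beta_g}\le\rho_g\quad (g=2,\dots,G). \tag{3}
$$

We always take $\varepsilon$ small enough that (2) makes $K_P$ injective. The limited-information model, in which $G=1$, is denoted by $\mathcal P_1(\varepsilon)$.

A structural equation in (1) corresponds to $\xi_g=Y_g-\varphi_{g,0}(Z_g)$. Then $r_P[\xi_g]$ is the image of $\varphi_{g,P}-\varphi_{g,0}$ under the operator of that equation. If this difference lies in a ball of $H^{s_g}$, and the operator gains $a_g$ derivatives uniformly in $P$, then (3) holds with $\beta_g=s_g+a_g$. The other equations need not be identified. They may also be first-stage equations, or equations for nonlinear functions of $Y$.

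All these models are locally just identified. Indeed, if $u$ is smooth and $\mathbb E_0u=0$, Assumption 1 shows that $(1+\theta u)P_0\in\mathcal P(\varepsilon)$ for small $|\theta|$. The scores are therefore dense in the mean-zero subspace of $L^2(P_0)$.

## 3. MISE optimization

Partition the equations into $\mathcal G_>$, $\mathcal G_=$ and $\mathcal G_<$ according to whether $\beta_g$ is larger than, equal to or smaller than $\beta$. Thus $1\in\mathcal G_=$. Put

$$
\kappa=2a+d,\qquad J=n^{1/(2s+\kappa)},\qquad d\lambda=A_d\,\tau^{\kappa-1}\,d\tau\,dx\quad\text{on }\mathbb T^d\times(0,\infty),
$$

where $A_d$ is the area of the unit sphere of $\mathbb R^d$, with $A_1=2$. The MISE will be of order $J^{-2s}=J^\kappa/n$.

A weighting assigns a vector $\gamma(x,\tau)\in\mathbb R^G$ to the moments at location $x$ and frequency $|j|=\tau J$. Let $\iota=(1,0,\dots,0)'$, which corresponds to unregularized 2SLS. For positive numbers $\mu=(\mu_g)_{g\in\mathcal G_=}$, define

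$$
\Gamma_\mu(\tau)=\Big\{\gamma\in\mathbb R^G:\ \gamma_g=0\text{ for }g\in\mathcal G_<,\quad \sum_{g\in\mathcal G_=}\frac{(\iota_g-\gamma_g)^2}{\mu_g}\le\tau^{2s}\Big\}
$$

and

$$
C^*=\inf_\mu\Big\{\sum_{g\in\mathcal G_=}\mu_g\rho_g^2+\int\min_{\gamma\in\Gamma_\mu(\tau)}\gamma'\Sigma(x)\gamma\;d\lambda\Big\}. \tag{4}
$$

The first term will bound the squared bias, and the second will be the variance. The constant has a second expression.

**Proposition 1.** *Under Assumptions 1 and 2, $C^*$ is finite and*

$$
C^*=\sup_\pi\int\frac{\pi_1^2}{1+\pi'\Sigma^{-1}\pi}\,d\lambda. \tag{5}
$$

*The supremum is over measurable $\pi(x,\tau)\in\mathbb R^G$ such that $\pi_g=0$ for $g\in\mathcal G_>$ and $\int\tau^{2s}\pi_g^2\,d\lambda\le\rho_g^2$ for $g\in\mathcal G_=$.*

The integrand in (5) equals $\min_\gamma\{(\pi_1-\gamma'\pi)^2+\gamma'\Sigma\gamma\}$. It is the risk of the best weighting for a known signal $\pi$. When $G=1$, it is the coordinatewise risk of the infeasible estimator of Florens and Sokullu (2024). Thus $C^*$ is the largest risk of the system version of their oracle. No estimator can have a smaller maximal risk.

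**Theorem 1.** *Let Assumptions 1 and 2 hold and let $s>d/2$. For every sufficiently small $\varepsilon>0$,*

$$
\liminf_{n\to\infty}\ \inf_{\check\varphi}\ \sup_{P\in\mathcal P(\varepsilon)}J^{2s}\,\mathbb E_P\|\check\varphi-\varphi_P\|^2\ \ge\ C^*.
$$

*The infimum is over all estimators, including those that know $P_0$ and the system.*

To compare the system with its first equation, define Pinsker's function

$$
C_{\rm P}(v)=\frac{\kappa+2s}{\kappa}\,\rho_1^{2\kappa/(\kappa+2s)}\Big(\frac{A_d\,s\,v}{(\kappa+s)(\kappa+2s)}\Big)^{2s/(\kappa+2s)}.
$$

Let $R^2(x)$ be the squared multiple correlation of $V$ with $(\xi_g)_{g\in\mathcal G_>}$ given $X=x$, under $P_0$. It is zero if $\mathcal G_>$ is empty. Put

$$
v_g=\int\frac{\Sigma_{g1}(x)^2}{\Sigma_{11}(x)}\,dx,\qquad v_*=\int\{1-R^2(x)\}\Sigma_{11}(x)\,dx .
$$

In particular $v_1=\mathbb E_0[V^2/b(X)^2]$.

**Proposition 2.** *Let Assumptions 1 and 2 hold.*

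1. *We have $C^*\le C_{\rm P}(v_*)$, with equality if $\mathcal G_==\{1\}$. In particular, the limited-information constant is $C_{\rm P}(v_1)$.*

2. *We have $C^*<C_{\rm P}(v_1)$ if and only if $v_g>0$ for some $g\in\mathcal G_>$, or $v_g/\rho_g^2>v_1/\rho_1^2$ for some $g\in\mathcal G_=$.*

Part 2 takes the place of the classical overidentification condition. For structural equations it compares $s_g+a_g$ with $s+a$. A more ill-posed equation can therefore be more useful, because its reduced form is smoother.

When $\Sigma$ is constant, the condition at equal smoothness becomes

$$
\frac{\rho_g}{\sqrt{\Sigma_{gg}}}<|\operatorname{corr}(\xi_1,\xi_g)|\,\frac{\rho_1}{\sqrt{\Sigma_{11}}}.
$$

The signal-to-noise ratio of equation $g$ must be below that of the first equation times the absolute correlation of their errors.

### 3.1. The feasible estimator

The optimal weights depend on $P_0$ and on the system. We estimate them directly, without estimating $\Sigma$ or any smoothness index.

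Hold out $\lceil n/\log n\rceil$ observations. From the other $n_1$, which form the main sample, compute the measures

$$
\hat r[\xi]=\frac1{n_1}\sum_i\xi(O_i)\,\delta_{X_i}.
$$

Their Fourier coefficients are unbiased for those of $r_P[\xi]$.

*Stages one and two.* Define $\hat K_Mf=\Pi_M\hat r[f(Z)]$ on $\mathcal E_M$. Let $\hat M$ be the largest power of two $M\le n$ for which the smallest singular value of $\hat K_M$ is at least $M^d/\sqrt n$. The series 2SLS estimator is

$$
\bar\varphi=\hat K_{\hat M}^{-1}\Pi_{\hat M}\hat r[Y].
$$

Let $\tilde\varphi$ be the same estimator computed from the held-out sample, with the same $\hat M$.

*Stage three.* Let $\Xi_p$ be the polynomials of degree at most $p$ in each coordinate of $O$, algebraic in $(Y,W)$ and trigonometric in $(Z,X)$. They serve as candidate residuals. For integers $1\le p\le m\le\hat M/2$, divide the frequencies below $m$ into the bands

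$$
\Delta_k=\Pi_{km/p}-\Pi_{(k-1)m/p},\qquad k=1,\dots,p.
$$

Let $\mathcal V_{m,p}\subset\mathcal E_{2m}$ be the span of the functions

$$
w\cdot\Delta_k\bar\varphi\quad\text{and}\quad w\cdot\Delta_k\hat r[\xi],\qquad w\in\mathcal E_p,\quad \xi\in\Xi_p,\quad k\le p. \tag{6}
$$

Its dimension is at most $N_p=p\dim\mathcal E_p\,(1+\dim\Xi_p)$, which grows polynomially in $p$.

We regress $\tilde\varphi$ on these functions. Precisely, $\hat\varphi$ is the function $f$ that minimizes, jointly over $(m,p)$ and $f\in\mathcal V_{m,p}$,

$$
\|\tilde\varphi-f\|^2+\operatorname{pen}(m,p),\qquad \operatorname{pen}(m,p)=N_p\,\|\Pi_{2m}\hat K_{\hat M}^{-1}\|_{\rm op}^2\,\frac{\log^5n}{n}. \tag{7}
$$

Ties are broken in a fixed order. If $\|\hat\varphi\|>n$ we rescale it to norm $n$, and if any step is undefined we set $\hat\varphi=0$.

The next result shows that the regression does almost as well as the best weights for the true $\varphi_P$. Let $M_n=n^{1/(2a+2d)}$. The condition $s>d/2$ gives $J=o(M_n)$.

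**Proposition 3.** *Let Assumption 1 hold and let $s>d/2$. There are $\varepsilon_0,c,C>0$ such that the following holds for all large $n$ and all $P\in\mathcal P_1(\varepsilon_0)$. With probability at least $1-Cn^{-4}$, we have $cM_n\le\hat M\le CM_n$ and, for all $1\le p\le m\le\hat M/2$,*

$$
\|\hat\varphi-\varphi_P\|\le\Big(1+\frac C{\log n}\Big)\min_{f\in\mathcal V_{m,p}}\|f-\varphi_P\|+Cm^a\sqrt{\frac{N_p\log^5n}{n}}+CM_n^{-s}.
$$

We can now state the main result.

**Theorem 2.** *For every $P_0$ satisfying Assumption 1, every $s>d/2$ and every system satisfying Assumption 2, the estimator $\hat\varphi$ satisfies*

$$
\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P(\varepsilon)}J^{2s}\,\mathbb E_P\|\hat\varphi-\varphi_P\|^2=C^*. \tag{8}
$$

Theorems 1 and 2 identify $C^*$ as the exact local minimax constant. They also show that the estimator loses nothing by not knowing $K_0$, $\Sigma$ or the smoothness.

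The definition of $\hat\varphi$ does not involve the system, not even the number of equations or their residuals. Suppose, for example, that two Engel curves are rough but an unknown linear combination of them is smooth. That combination is an equation of some system, and (8) applies to it.

The theorem also applies with $G=1$. The class $\mathcal P_1(\varepsilon)$ contains laws that violate the other equations by amounts that vary with $n$, including violations near the limit of detection. The estimator remains exactly minimax over that class.

## 4. Consequences for a single equation

For a subclass of $\mathcal P_1(\varepsilon)$, we call the analogue of the left side of (8) the *risk constant* of an estimator. Throughout this section Assumption 1 holds and $s>d/2$.

### 4.1. The first stage as an equation

In linear IV, appending an unrestricted first-stage equation leaves 2SLS unchanged. Here it can lower the MISE.

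**Corollary 1.** *Suppose that Assumption 2 holds with $G=2$ and $\xi_2=\mathbb E_0(V\mid Z,X)$. Put*

$$
v_{\rm F}=\mathbb E_0\big[\operatorname{Var}_0(Y\mid Z,X)/b(X)^2\big].
$$

*Then $v_{\rm F}<v_1$. On each of the following subclasses of $\mathcal P_1(\varepsilon)$, the smallest possible risk constant is $C_{\rm P}(v_{\rm F})$, and $\hat\varphi$ attains it:*

1. *the laws with $\|r_P[\xi_2]\|_{\beta_2}\le\rho_2$, for fixed $\beta_2>s+a$ and $\rho_2>0$;*
2. *the laws under which $(Z,X)$ has the same distribution as under $P_0$.*

Any extra smoothness in this one first-stage moment is thus worth as much as knowledge of the whole operator. It removes from the noise the component $\mathbb E_0(V\mid Z,X)$, which is the component responsible for endogeneity.

### 4.2. An unspecified likelihood

Let $L(o,\vartheta)$ be jointly smooth, for $\vartheta$ near zero in a Euclidean space. Suppose that $L(o,0)=1$ and $\mathbb E_0[L(O,\vartheta)\mid X]=1$. Let $\dot L=\partial_\vartheta L(O,0)$ be the score, and suppose that $r_0[\dot L\dot L']$ is positive definite everywhere. Let $V^*$ be the linear projection of $V$ on $\dot L$ given $X$.

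**Corollary 2.** *Suppose that Assumption 2 holds with $G=2$ and $\xi_2=V-V^*$. Fix $B<\infty$. Consider the laws in $\mathcal P_1(\varepsilon)$ of the form $L(O,\vartheta(X))P_0$ with $\|\vartheta\|_\beta\le B$ and $\|\vartheta\|_\infty\le\varepsilon$. On this class the risk constant of $\hat\varphi$ is at most*

$$
C_{\rm P}\big(\mathbb E_0[V^{*2}/b(X)^2]\big).
$$

The quantity $\mathbb E_0(V^{*2}\mid X=x)$ is the Cramér–Rao bound for the conditional mean of $V$ in the family $L$. The estimator obtains this variance in every such family without using $L$.

## 5. Conclusion

For the elliptic, mildly ill-posed models studied here, the value of an additional equation is determined by the smoothness of its reduced form and by the correlation of its error with $V$. We have computed that value exactly. A regression across frequencies realizes it, with an estimated operator and without a specification of the system.

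The results are asymptotic and local, and the logarithms in (7) were chosen for the proof, not for small samples. We have not treated severely ill-posed or non-elliptic operators in the equation of interest, boundary effects, or instruments of higher dimension than the regressor.

## Appendix A: Proofs

Constants $c,C$ may change from line to line and do not depend on $n$. We often use the following Riemann sum. If $F(x,\tau)$ is continuous and vanishes for large $\tau$, then

$$
\frac1n\sum_j\langle j\rangle^{2a}\int F(x,|j|/J)\,dx=J^{-2s}\Big(\int F\,d\lambda+o(1)\Big). \tag{A.1}
$$

### A.1. Proof of Proposition 1

Write $F(\pi)=\pi_1^2/(1+\pi'\Sigma^{-1}\pi)$ and $|\pi|_\mu^2=\sum_{g\in\mathcal G_=}\mu_g\pi_g^2$. All vectors $\pi$ in this proof vanish on $\mathcal G_>$. We first show that, at each $(x,\tau)$,

$$
\min_{\gamma\in\Gamma_\mu(\tau)}\gamma'\Sigma\gamma=\sup_\pi\{F(\pi)-\tau^{2s}|\pi|_\mu^2\}. \tag{A.2}
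$$

By the separation theorem, the left side is the supremum of $(\inf_{\gamma\in\Gamma_\mu(\tau)}u'\gamma)_+^2$ over $u'\Sigma^{-1}u=1$. The infimum is $-\infty$ unless $u$ vanishes on $\mathcal G_>$, and then it equals $u_1-\tau^s|u|_\mu$. On the right side, put $\pi=\sqrt y\,u$ and use

$$
\sup_{y\ge0}\Big\{\frac{yu_1^2}{1+y}-y\tau^{2s}|u|_\mu^2\Big\}=(|u_1|-\tau^s|u|_\mu)_+^2 .
$$

This proves (A.2).

The minimizer $\gamma_\mu(x,\tau)$ in (A.2) is unique. It is bounded because $\iota\in\Gamma_\mu(\tau)$, and continuous by the maximum theorem. It vanishes when $\mu_1\tau^{2s}\ge1$. Hence $C^*<\infty$.

Let $\Phi(y)$ be the supremum in (5) when the budgets $\rho^2=(\rho_g^2)_{g\in\mathcal G_=}$ are replaced by $y\ge0$. Integrating (A.2) shows that $\Phi$ is finite and that $\Phi(\rho^2)\le C^*$.

The function $\Phi$ is nondecreasing, and it is also concave. To see this, take two admissible functions and $\theta\in(0,1)$. Lyapunov's theorem states that a finite-dimensional nonatomic vector measure has convex range. It gives a set that carries the fraction $\theta$ of every objective and budget integral of both functions. Using the first function on this set and the second off it produces the required convex combination.

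Thus $\Phi$ has a supergradient $\mu^0\ge0$ at $\rho^2$. Let $\mu_g=\mu_g^0+\eta$ with $\eta>0$. For every bounded $\pi$ with bounded support,

$$
\int\{F(\pi)-\tau^{2s}|\pi|_\mu^2\}\,d\lambda\le\Phi(\rho^2)-\sum_{g\in\mathcal G_=}\mu_g^0\rho_g^2 .
$$

On $\{\tau\le N\}$, choose $\pi$ to maximize the integrand among the first $N$ points of a dense sequence that starts at zero. Set $\pi=0$ elsewhere and let $N\to\infty$. Monotone convergence and (A.2) give $C^*\le\Phi(\rho^2)+\eta\sum_{g\in\mathcal G_=}\rho_g^2$. Let $\eta\downarrow0$. □

### A.2. Proof of Theorem 1

*Step 1: a family of laws.* Fix a small $\eta>0$. Take a nearly optimal $\pi$ in (5), truncate it, shrink it slightly, and approximate it in measure by bounded functions. In this way we may assume the following.

- The objective in (5) is at least $C^*-\eta$, and the budget inequalities are strict.
- On each cube $I_\ell$ of a grid of side $1/N$, we have $\pi(x,\tau)=\pi_\ell(\tau)$, where $\pi_\ell$ is continuous with compact support in $(0,\infty)$.

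After refining the grid, we also have $\Sigma(x)^{-1}\le(1+\eta)\Sigma(\tilde x)^{-1}$ whenever $x$ and $\tilde x$ lie in the same cube.

Let $\omega_\ell$ be smooth, supported in the interior of $I_\ell$, with values in $[0,1]$, and equal to one on a fraction at least $1-\eta$ of the cube. The functions

$$
\phi_k(x)=N^{d/2}\{\cos(2\pi k'x)+\sin(2\pi k'x)\},\qquad k\in N\mathbb Z^d,
$$

are orthonormal in each $L^2(I_\ell)$. Since $\phi_k^2\le2N^d$, we have $\int\omega_\ell\phi_k^2\ge1-2\eta$.

Let the $\zeta_{\ell k}$ be independent, with a common smooth density supported on a compact interval, second moment at most one, and Fisher information at most $1+\eta$. A smoothly truncated standard normal density has these properties. Define the $\mathbb R^G$-valued function

$$
h=n^{-1/2}\sum_\ell\omega_\ell\sum_k\zeta_{\ell k}\,\pi_\ell(|k|/J)\,\phi_k .
$$

The bounds below are uniform over the support of $\zeta$.

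For every real $t$, the mean value theorem gives

$$
|\langle k+l\rangle^t-\langle k\rangle^t|\le C\langle l\rangle^{1+|t-1|}\langle k\rangle^{t-1}.
$$

Only $O(J^d)$ frequencies $k$ occur in $h$, all have $|k|\asymp J$, and $J^d/n=J^{-2\beta}$. Expanding $\omega_\ell$ in its Fourier series therefore gives, in $L^2$,

$$
\Lambda^th=n^{-1/2}\sum_\ell\omega_\ell\sum_k|k|^t\zeta_{\ell k}\pi_\ell(|k|/J)\phi_k+O(J^{t-\beta-1}),\qquad \|h\|_t\le CJ^{t-\beta}. \tag{A.3}
$$

Fix $\sigma\in(d/2,s)$. Then $\|h\|_\infty\le C\|h\|_\sigma\to0$. Put $S=\Sigma(X)^{-1}\xi$, which is smooth and has conditional mean zero given $X$. For large $n$,

$$
P_\zeta=\{1+h(X)'S\}P_0
$$

is a probability law. It satisfies

$$
r_{P_\zeta}[\xi]=h,\qquad K_{P_\zeta}=K_0+T,\qquad Tf=\sum_gh_g\,K_0^{S_g}f .
$$

*Step 2: the structural function.* Young's inequality for Fourier coefficients gives, for $t\ge0$,

$$
\|uv\|_t\le C\|u\|_{t+\sigma}\|v\|_t,\qquad \|uv\|_t\le C(\|u\|_t\|v\|_\sigma+\|u\|_\sigma\|v\|_t).
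$$

Together with Assumption 1(i) and (A.3), these yield

$$
\|Tf\|\le CJ^{\sigma-\beta}\|f\|_{-a},\qquad \|Tf\|_a\le CJ^{\sigma-s}\|f\|,\qquad \|Tf\|_\beta\le C(\|f\|_\sigma+J^{\sigma-\beta}\|f\|_s).
$$

The first bound and $\|h\|_\infty\to0$ show that (2) holds for large $n$.

Equip $H^s$ with the norm $\|f\|_*=\|f\|_s+J^s\|f\|$. Interpolation gives $\|f\|_\sigma\le J^{\sigma-s}\|f\|_*$. The last two bounds on $T$ then imply

$$
\|K_0^{-1}Tf\|_*\le C(\|Tf\|_\beta+J^s\|Tf\|_a)\le CJ^{\sigma-s}\|f\|_* .
$$

The equation for $\delta=\varphi_{P_\zeta}-\varphi_0$ is $(K_0+T)\delta=r_{P_\zeta}[V]=bh_1$. Since $K_0\Lambda^ah_1=bh_1+Qh_1$, a Neumann series gives the solution

$$
\delta=(I+K_0^{-1}T)^{-1}(\Lambda^ah_1-K_0^{-1}Qh_1).
$$

By (A.3), $h_1$ is bounded in $H^\beta$ and $J^sh_1$ is bounded in $H^a$. Both tend to zero in $H^{a-1}$, so they tend to zero weakly in these spaces. Compactness of $Q$ gives $\|Qh_1\|_\beta+J^s\|Qh_1\|_a\to0$. Also $\|\Lambda^ah_1\|_*\le C$. Consequently

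$$
\|\delta-\Lambda^ah_1\|_*\to0 . \tag{A.4}
$$

*Step 3: the constraints.* For $g\in\mathcal G_>$ we have $h_g=0$. For $g\in\mathcal G_<$, (A.3) gives $\|h_g\|_{\beta_g}\to0$. For $g\in\mathcal G_=$, it gives

$$
\|h_g\|_\beta^2\le\frac1n\sum_{\ell,k}|k|^{2\beta}\pi_{\ell g}(|k|/J)^2\zeta_{\ell k}^2+o(1).
$$

The normalized sum has mean at most $\int\tau^{2s}\pi_g^2\,d\lambda+o(1)$ and variance $O(J^{-d})$. By (A.4), $\|\delta\|_s=\|h_1\|_\beta+o(1)$. Since the budgets are strict, $P_\zeta\in\mathcal P(\varepsilon)$ with prior probability tending to one.

*Step 4: the Bayes risk.* By (A.3) and (A.4), $\|\delta-\delta^*\|=o(J^{-s})$, where

$$
\delta^*=n^{-1/2}\sum_{\ell,k}\zeta_{\ell k}|k|^a\pi_{\ell1}(|k|/J)\,\omega_\ell\phi_k .
$$

All the functions $\delta$ lie in an $L^2$ ball of radius $CJ^{-s}$. Projecting an estimator of $\delta$ on that ball cannot increase its loss, and it makes the loss $O(J^{-2s})$. By Step 3, the minimax risk is therefore at least the Bayes risk for $\delta^*$, minus $o(J^{-2s})$.

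We use the van Trees inequality (Gill and Levit, 1995). For an affine function of a scalar parameter, it bounds the Bayes quadratic risk below by the squared slope divided by the sum of the prior information and the mean sample information.

Apply it to $\int_{I_\ell}\delta^*\phi_k$ as a function of $\zeta_{\ell k}$, with the other coordinates fixed. The absolute slope is at least $(1-2\eta)n^{-1/2}|k|^a|\pi_{\ell1}|$, where $\pi_\ell$ is evaluated at $|k|/J$. Since $dP_\zeta/dP_0\to1$ uniformly, the sample information is at most

$$
(1+o(1))\int\omega_\ell^2\phi_k^2\;\pi_\ell'\Sigma^{-1}\pi_\ell\,dx\le(1+\eta+o(1))\inf_{x\in I_\ell}\pi_\ell'\Sigma(x)^{-1}\pi_\ell .
$$

Sum over $(\ell,k)$ using Bessel's inequality, and pass to the limit in the Riemann sum. The Bayes risk is at least

$$
J^{-2s}\Big\{\frac{(1-2\eta)^2}{1+\eta}(C^*-\eta)+o(1)\Big\}.
$$

Let $\eta\downarrow0$. □

### A.3. Proof of Proposition 2

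Write $\mu_1=\tau_0^{-2s}$ and $u=(\tau/\tau_0)^s$.

If $\mathcal G_==\{1\}$, the inner minimum in (4) is $(1-u)_+^2(1-R^2)\Sigma_{11}$. With $v=v_*$, the objective is

$$
\rho_1^2\tau_0^{-2s}+\frac{2s^2A_d\,v}{\kappa(\kappa+s)(\kappa+2s)}\,\tau_0^\kappa .
$$

Its minimum is $C_{\rm P}(v)$, attained when

$$
vA_d\int_0^{\tau_0}u(1-u)\tau^{\kappa-1}d\tau=\mu_1\rho_1^2 . \tag{A.5}
$$

In general, set $\gamma_g=0$ and let $\mu_g\downarrow0$ for $g\in\mathcal G_=\setminus\{1\}$. This gives $C^*\le C_{\rm P}(v_*)$ and proves part 1.

For part 2, let $\tau_0$ solve (A.5) with $v=v_1$. Suppose first that neither condition holds, and take

$$
\pi=\Sigma\iota\,\sqrt{\frac{(1-u)_+}{u\,\Sigma_{11}}}.
$$

This vanishes on $\mathcal G_>$. For $g\in\mathcal G_=$, (A.5) gives $\int\tau^{2s}\pi_g^2\,d\lambda=\rho_1^2v_g/v_1\le\rho_g^2$, so $\pi$ is admissible. The integrand in (5) is

$$
\Sigma_{11}(1-u)_+=\Sigma_{11}(1-u)_+^2+\Sigma_{11}\,u(1-u)_+ .
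$$

By (A.5), its integral is $C_{\rm P}(v_1)$. Hence $C^*=C_{\rm P}(v_1)$.

If $v_g>0$ for some $g\in\mathcal G_>$, then $v_*<v_1$ and part 1 gives the strict inequality.

Finally, suppose that $v_g/\rho_g^2>v_1/\rho_1^2$ for some $g\in\mathcal G_=$. Put $k(x)=\Sigma_{g1}(x)/\Sigma_{11}(x)$ and $\mu_g=\theta\mu_1$, with $\theta>0$ small. For $\tau\le\tau_0$ take

$$
\gamma_1=1-u\sqrt{1-\theta k^2},\qquad \gamma_g=-\theta ku,
$$

with all other coordinates zero. For $\tau>\tau_0$ take $\gamma=0$. These weights belong to $\Gamma_\mu(\tau)$, and for $\tau\le\tau_0$,

$$
\gamma'\Sigma\gamma=\Sigma_{11}(1-u)^2-\theta\,u(1-u)\,\Sigma_{11}k^2+O(\theta^2).
$$

Let the remaining multipliers tend to zero. By (A.5),

$$
C^*\le C_{\rm P}(v_1)+\theta\mu_1\big(\rho_g^2-\rho_1^2v_g/v_1\big)+O(\theta^2),
$$

which is below $C_{\rm P}(v_1)$ for small $\theta$. □

### A.4. Proof of Proposition 3

Write $\varphi=\varphi_P$ and $K_P=(b+Q_P)\Lambda^{-a}$, so that $\|Q_P-Q\|_{\rm op}\le\varepsilon_0$. Let $K_M$ be the restriction of $\Pi_MK_P$ to $\mathcal E_M$.

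*Step 1: the population equations.* For small $\varepsilon_0$ and all large $M$,

$$
c\|f\|_{-a}\le\|K_Mf\|\le C\|f\|_{-a},\qquad f\in\mathcal E_M. \tag{A.6}
$$

The upper bound is immediate, and it suffices to prove the lower bound at $P_0$. If it failed, there would be unit vectors $f_M\in\mathcal E_M$ with $\Pi_M(b+Q)f_M\to0$ along a sequence $M\to\infty$. Every weak limit of $f_M$ lies in the kernel of $b+Q$ and is therefore zero. Hence $Qf_M\to0$ and $\langle bf_M,f_M\rangle\to0$, which contradicts $\min b>0$.

Put $\varphi_M=K_M^{-1}\Pi_MK_P\varphi$. By (A.6),

$$
\|\varphi_M-\Pi_M\varphi\|_{-a}\le C\|\varphi-\Pi_M\varphi\|_{-a}\le CM^{-\beta}.
$$

It follows that

$$
\|\varphi_M-\varphi\|\le CM^{-s},\qquad \|\varphi_M-\varphi\|_\infty\le CM^{d/2-s}. \tag{A.7}
$$

Thus $V_M=Y-\varphi_M(Z)$ is uniformly bounded. By the definition of $\varphi_M$, the function $\hat U=\Pi_M\hat r[V_M]$ has mean zero.

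*Step 2: the sample equations.* The bounds below hold with probability at least $1-Cn^{-4}$. They apply to both subsamples, since each has at least $n/\log n$ observations.

The matrix $\hat K_M$ is an average of independent rank-one matrices of norm at most $CM^d$. Both of their second-moment matrices have norm at most $CM^d$, because $Z$ and $X$ have bounded densities. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives, for all powers of two $M\le n$,

$$
\|\hat K_M-K_M\|_{\rm op}\le C\big(\log n\,\sqrt{M^d/n}+M^d\log^2n/n\big). \tag{A.8}
$$

This is $o(M^d/\sqrt n)$ uniformly over $M\ge cM_n$, for any fixed $c>0$. By (A.6), the smallest singular value of $K_M$ is of order $M^{-a}$. The definition of $\hat M$ therefore gives $cM_n\le\hat M\le CM_n$ for suitable $c$ and $C$.

For $M$ in this range, the right side of (A.8) is $o(M^{-a})$, so (A.6) also holds for $\hat K_M$. In particular,

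$$
\operatorname{pen}(m,p)\asymp N_p\,m^{2a}\log^5n/n . \tag{A.9}
$$

Hoeffding's inequality, applied to each Fourier coefficient, gives $\|\hat U\|\le C\log n\sqrt{M^d/n}$. At $M=\hat M$ we have

$$
\bar\varphi-\varphi_M=\hat K_M^{-1}\hat U=K_M^{-1}\hat U+K_M^{-1}(K_M-\hat K_M)\hat K_M^{-1}\hat U .
$$

Consequently

$$
\|\bar\varphi-\varphi_M-K_M^{-1}\hat U\|_{-a}\le CM^{a+d}\log^2n/n\le C\log^2n/\sqrt n . \tag{A.10}
$$

The same bound holds for $\tilde\varphi$ and its held-out noise $\tilde U$.

*Step 3: the regression.* Condition on the main sample. Put $M=\hat M$ and $e=\tilde\varphi-\varphi_M$.

Let $u\in\mathcal E_{2m}$ be a fixed unit vector and $\psi=(K_M^{-1})^*u$. By (A.6), $\|\psi\|\le Cm^a$, and hence $\|\psi\|_\infty\le Cm^aM^{d/2}$. The quantity $\langle u,K_M^{-1}\tilde U\rangle$ is the held-out average of the centered variable $\psi(X)V_M$. Bernstein's inequality and (A.10) give

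$$
|\langle u,e\rangle|\le Cm^a\log^2n/\sqrt n . \tag{A.11}
$$

With the required probability, this holds simultaneously for any polynomial number of vectors determined by the main sample.

Let $f_{m,p}$ be the projection of $\varphi_M$ on $\mathcal V_{m,p}$. For each two pairs $(m,p)$ and $(m',p')$, choose an orthonormal basis of $\mathcal V_{m',p'}$. Add at most one vector so that the span also contains $f_{m,p}$. The added vector lies in $\mathcal E_{2\max(m,m')}$. By (A.11) and (A.9), the projection of $e$ on this span has squared norm at most

$$
C\frac{\log^4n}{n}\big\{N_{p'}(m')^{2a}+\max(m,m')^{2a}\big\}\le\eta_n\{\operatorname{pen}(m,p)+\operatorname{pen}(m',p')\},
$$

where $\eta_n=C/\log n$.

Let $(m',p')$ be the selected pair, and let $f=f_{m,p}$. Before the final rescaling, (7) implies

$$
\begin{aligned}
\|\hat\varphi-\varphi_M\|^2&\le\|f-\varphi_M\|^2+2\langle\hat\varphi-f,e\rangle+\operatorname{pen}(m,p)-\operatorname{pen}(m',p')\\
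&\le\|f-\varphi_M\|^2+\eta_n\|\hat\varphi-f\|^2+2\operatorname{pen}(m,p).
\end{aligned}
$$

Therefore

$$
(1-2\eta_n)\|\hat\varphi-\varphi_M\|^2\le(1+2\eta_n)\|f-\varphi_M\|^2+2\operatorname{pen}(m,p).
$$

Take square roots and use (A.7) and (A.9). The final rescaling is a projection on a ball that contains $\varphi$, so it cannot increase the error. □

### A.5. Proof of Theorem 2

By Theorem 1, only the upper bound is needed. It suffices to prove it along arbitrary sequences $n\to\infty$, $\varepsilon\to0$ and $P\in\mathcal P(\varepsilon)$. Write $\varphi=\varphi_P$.

Outside the event of Proposition 3 the loss is $O(n^2)$, so that part of the risk is $O(n^{-2})=o(J^{-2s})$. Call a random function *negligible* if its squared norm, multiplied by the indicator of the event of Proposition 3, has expectation $o(J^{-2s})$.

We will construct a function with risk close to $C^*J^{-2s}$, and show that it is within a negligible distance of one of the spaces $\mathcal V_{m,p}$.

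*Step 1: the weights.* Fix $\eta>0$. Take $\mu$ nearly optimal in (4), with continuous minimizer $\gamma_\mu$. The set $\Gamma_\mu(\tau)$ is convex, contains $\iota$, and does not depend on $x$. We can therefore interpolate continuously between $\gamma_\mu$ and $\iota$ near $\tau=0$, at arbitrarily small cost in (4).

Next, approximate the result uniformly by averaging its values on a fine grid in $x$ with normalized translates of the Fejér kernel. This gives a finite sum

$$
\gamma(x,\tau)=\sum_\ell w_\ell(x)\gamma_\ell(\tau)
$$

with the following properties.

- The $w_\ell$ are nonnegative trigonometric polynomials, and $\sum_\ell w_\ell=1$.
- Each $\gamma_\ell$ is continuous, and $\gamma_\ell(\tau)\in\Gamma_\mu(\tau)$.
- For some $0<\tau_1<\tau_2$, each $\gamma_\ell$ equals $\iota$ on $[0,\tau_1]$ and zero on $[\tau_2,\infty)$.

Moreover,

$$
\sum_{g\in\mathcal G_=}\mu_g\rho_g^2+\int\gamma'\Sigma\gamma\,d\lambda\le C^*+\eta . \tag{A.12}
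$$

Set $m=\lceil\tau_2J\rceil$ and $p=\lceil n^\alpha\rceil$. Choose $\alpha>0$ so small that $p\le m$ and $N_p\log^5n=o(J^d)$. Since $J=o(M_n)$, this pair is eligible in (7), and both remainders in Proposition 3 are $o(J^{-s})$.

*Step 2: expansion of 2SLS.* Put $\nu[\xi]=\hat r[\xi]-r_P[\xi]$. We claim that

$$
\Pi_m\big(\bar\varphi-\varphi-\Lambda^a\nu[\xi_1]\big)\quad\text{is negligible.} \tag{A.13}
$$

By (A.7) and (A.10), it is enough to consider $\Pi_m(K_M^{-1}\hat U-\Lambda^a\nu[\xi_1])$ at $M=\hat M$. There are boundedly many powers of two in $[cM_n,CM_n]$, so we may treat each deterministic $M$ separately.

Let $B_M=K_M\Lambda^a$ and $\psi_j=(B_M^*)^{-1}e_j$. For $|j|<m$, the $j$th Fourier coefficient of the function under consideration is $\langle j\rangle^a$ times the centered sample mean of

$$
V_M\overline{\psi_j(X)}-V\,\overline{e_j(X)}/b(X).
$$

The variance of that coefficient is at most

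$$
Cn^{-1}\langle j\rangle^{2a}\big(\|\varphi_M-\varphi_0\|_\infty^2+\|\psi_j-e_j/b\|^2\big). \tag{A.14}
$$

By (2), $\|K_P(\varphi-\varphi_0)\|=\|r_P[V]\|\le C\varepsilon$, so $\|\varphi-\varphi_0\|_{-a}\to0$. Interpolation with the $H^s$ bound, followed by (A.7), gives $\|\varphi_M-\varphi_0\|_\infty\to0$.

Apply $B_M^*=\Pi_M(b+Q_P^*)\Pi_M$ to $\Pi_M(e_j/b)$ and use (A.6). This gives

$$
\|\psi_j-e_j/b\|\le C\big\{\|Q^*(e_j/b)\|+\varepsilon+\|(I-\Pi_{M-m})b^{-1}\|\big\}.
$$

The last two terms tend to zero. The first is bounded, and tends to zero as $|j|\to\infty$ because $Q$ is compact. The sum of (A.14) over $|j|<m$ is therefore $o(J^\kappa/n)$, which proves (A.13).

*Step 3: a comparison function.* Let $D$ be the multiplier $De_j=(|j|/J)e_j$, and define

$$
f=\sum_\ell w_\ell\Big\{\gamma_{\ell1}(D)\bar\varphi+\sum_{g\ge2}\gamma_{\ell g}(D)\Lambda^a\hat r[\xi_g]\Big\}.
$$

Equations in $\mathcal G_<$ do not appear in this sum. Two negligible changes turn $f$ into an element of $\mathcal V_{m,p}$.

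First, on each band $\Delta_k$, replace the multipliers $\gamma_{\ell1}(\tau)$ and $J^a\tau^a\gamma_{\ell g}(\tau)$ by their values at the inner radius of the band. The errors are uniformly $o(1)$ and $o(J^a)$ respectively. They vanish outside $\tau_1J\le|j|<m$. On those frequencies, $\bar\varphi$ and $J^a\hat r[\xi_g]$ have mean square $O(J^{-2s})$ on the event of Proposition 3, by (3) and (A.13). The change is therefore negligible.

Second, replace each $\xi_g$ by a best uniform approximation from $\Xi_p$. Since $\xi_g$ is smooth, the approximation error decays faster than any power of $p$, and hence of $n$. The change in $f$ is at most $CJ^{a+d/2}$ times that error, so it is also negligible.

For large $n$ we have $w_\ell\in\mathcal E_p$, and the modified function then lies in $\mathcal V_{m,p}$.

Put $y_1=\varphi$ and $y_g=\Lambda^ar_P[\xi_g]$ for $g\ge2$. By (A.13), $f-\varphi=\mathsf N-\mathsf B$ up to a negligible term, where

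$$
\mathsf N=\sum_{\ell,g}w_\ell\,\gamma_{\ell g}(D)\Lambda^a\nu[\xi_g],\qquad \mathsf B=\sum_{\ell,g}w_\ell\,(\iota_g-\gamma_{\ell g})(D)\,y_g .
$$

The noise $\mathsf N$ is centered and the bias $\mathsf B$ is deterministic. Hence $\mathbb E\|\mathsf N-\mathsf B\|^2=\mathbb E\|\mathsf N\|^2+\|\mathsf B\|^2$.

*Step 4: the bias.* The multipliers in $\mathsf B$ vanish for $|j|\le\tau_1J$. For $g\in\mathcal G_>$, (3) gives

$$
\|(I-\Pi_{\tau_1J})\,r_P[\xi_g]\|_a=o(J^{-s}). \tag{A.15}
$$

These equations contribute $o(J^{-s})$ to $\mathsf B$, and so does the smooth function $\varphi_0$. We may thus keep only $g\in\mathcal G_=$ and replace $y_1$ by $\varphi-\varphi_0$. Then $\|y_g\|_s\le\rho_g$.

For $g\in\mathcal G_=$ put

$$
q_{\ell g}(\tau)=\frac{\iota_g-\gamma_{\ell g}(\tau)}{\sqrt{\mu_g}\,\tau^s},\qquad z_g=\sqrt{\mu_g}\,\Lambda^sy_g .
$$

The $q_{\ell g}$ vanish near zero and are uniformly continuous. By the definition of $\Gamma_\mu$, they satisfy $\sum_gq_{\ell g}^2\le1$. In $L^2$,

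$$
J^s\mathsf B=\sum_{\ell,g}w_\ell\,q_{\ell g}(D)z_g+o(1).
$$

If $q$ is bounded and uniformly continuous, the commutator of $q(D)$ with multiplication by $e_l$ has norm $\sup_j|q(|j+l|/J)-q(|j|/J)|\to0$. By uniform approximation, the commutator with any continuous function also tends to zero. We can therefore replace $w_\ell\,q_{\ell g}(D)$ by $\sqrt{w_\ell}\,q_{\ell g}(D)\sqrt{w_\ell}$.

For any $u\in L^2$, Parseval's identity and the Cauchy–Schwarz inequality give

$$
\Big|\sum_{\ell,g}\big\langle q_{\ell g}(D)\sqrt{w_\ell}z_g,\sqrt{w_\ell}u\big\rangle\Big|\le\sum_\ell\Big(\sum_g\|\sqrt{w_\ell}z_g\|^2\Big)^{1/2}\|\sqrt{w_\ell}u\|\le\Big(\sum_g\|z_g\|^2\Big)^{1/2}\|u\| .
$$

Hence

$$
J^{2s}\|\mathsf B\|^2\le\sum_{g\in\mathcal G_=}\mu_g\rho_g^2+o(1). \tag{A.16}
$$

*Step 5: the variance.* Let $k_{\ell g}$ be the function with Fourier coefficients $\hat k_{\ell g}(j)=\gamma_{\ell g}(|j|/J)\langle j\rangle^a$. Then $\mathsf N$ is the centered average of $n_1$ independent copies of

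$$
\sum_{\ell,g}w_\ell(\cdot)\,k_{\ell g}(\cdot-X)\,\xi_g(O).
$$

For fixed $l$, and uniformly in $x$,

$$
\|(e_l-e_l(x))\,k_{\ell g}(\cdot-x)\|^2=\sum_j|\hat k_{\ell g}(j-l)-\hat k_{\ell g}(j)|^2=o(J^\kappa).
$$

Replacing $w_\ell(\cdot)$ by $w_\ell(X)$ thus changes each copy by $o(J^{\kappa/2})$ in $L^2$. Now use Parseval's identity, $P\le(1+\varepsilon)P_0$, $n_1/n\to1$ and (A.1):

$$
\begin{aligned}
\mathbb E\|\mathsf N\|^2&\le\frac{1+\varepsilon}{n_1}\sum_j\langle j\rangle^{2a}\,\mathbb E_0\{\gamma(X,|j|/J)'\xi\}^2+o(J^{-2s})\\
&=J^{-2s}\Big(\int\gamma'\Sigma\gamma\,d\lambda+o(1)\Big).
\end{aligned}
$$

Combine this with (A.12), (A.16) and Proposition 3. We obtain $\limsup J^{2s}\,\mathbb E\|\hat\varphi-\varphi\|^2\le C^*+\eta$. The estimator does not depend on $\eta$, so we may let $\eta\downarrow0$. □

### A.6. Proofs of Corollaries 1 and 2

*Corollary 1.* Given $X$, the residual from projecting $V$ on $\xi_2$ is $V-\xi_2=Y-\mathbb E_0(Y\mid Z,X)$. Thus $v_*=v_{\rm F}$, and $v_1-v_{\rm F}=\mathbb E_0[\xi_2^2/b(X)^2]>0$. The claim for the first class follows from Theorems 1 and 2 and Proposition 2.

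The second class is contained in the first, since $r_P[\xi_2]=0$ on it. This gives the upper bound. In the proof of Theorem 1 we have $h_2=0$, so $h(X)'S$ is a function of $X$ times $V-\xi_2$. It has conditional mean zero given $(Z,X)$. The laws $P_\zeta$ therefore preserve the distribution of $(Z,X)$, and the lower bound holds on the second class as well. □

*Corollary 2.* By Assumption 1(i) and the closed graph theorem, $\xi\mapsto r_0[\xi]$ is continuous between the spaces of smooth functions. Hence $F(x,\vartheta)=r_0[\xi_2L(\cdot,\vartheta)](x)$ is jointly smooth, and $r_P[\xi_2](x)=F(x,\vartheta(x))$.

Both $F$ and $\partial_\vartheta F$ vanish at $\vartheta=0$, because $\xi_2$ is conditionally centered and orthogonal to the score. Thus $F=\sum_{i,k}\vartheta_i\vartheta_kF_{ik}(x,\vartheta)$ with smooth $F_{ik}$.

We use two Moser estimates, valid for $\beta>d/2$ (Taylor, 2011, Chapter 13). A smooth function of $(x,\vartheta(x))$ is bounded in $H^\beta$ when $\vartheta$ is, and

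$$
\|uv\|_\beta\le C(\|u\|_\infty\|v\|_\beta+\|u\|_\beta\|v\|_\infty).
$$

They give $\|r_P[\xi_2]\|_\beta\le C\varepsilon$, which implies (A.15) as $\varepsilon\to0$.

The proof of Theorem 2 uses the constraint on an equation in $\mathcal G_>$ only through (A.15). Its upper bound therefore applies with $\mathcal G_>=\{2\}$. The residual from projecting $V$ on $\xi_2$ is $V^*$, and Proposition 2 gives the stated constant. □
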